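# Stochastic three-term conjugate gradient: a short proof of the corrected convergence theorem and a counterexample to the printed one

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Yuan and Tang state that, under the Polyak–Łojasiewicz condition, their tensor stochastic three-term conjugate gradient (TSTCG) algorithm converges linearly up to an error proportional to the step size. This statement is false for small step sizes, so it cannot be proved at full strength. We give a short proof of a corrected theorem, based on one completed square and using neither conditional expectations nor unbiasedness. It improves the bound that the original argument actually yields, gives the printed bound on the upper half of the admissible step-size interval, and recovers the companion nonconvex theorem in full. We then show that the correction is necessary. For every admissible choice of the algorithm's constants, there is a strongly convex quadratic finite sum in the plane on which the long-run error does not tend to zero with the step size.

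**Keywords:** nonconvex optimization; three-term conjugate gradient; Polyak–Łojasiewicz condition; stochastic bias; counterexample

## 1. Introduction

Many training problems in machine learning take the form

$$\min_{x\in\mathbb R^p} f(x)=\mathbb E_\xi[f(x,\xi)],\qquad\text{in particular}\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1.1}$$

Under the Polyak–Łojasiewicz (PL) condition [1], stochastic gradient descent (SGD) with a fixed step size $\alpha$ converges linearly up to an error of order $\alpha$ [2, 3]. This depends on the search direction being unbiased. As Ajalloeian and Stich [3] show, a biased direction can leave an error that no choice of step size removes.

Three-term conjugate gradient (CG) methods of the type introduced by Zhang, Zhou and Li [4] add to the negative gradient a correction orthogonal to it, which gives descent without a line search. With sampled gradients, the correction depends nonlinearly on the noise, and descent for the sample need not mean expected descent for $f$. Lapucci and Pucci [5] address this difficulty under interpolation, using an additional covariance assumption.

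Liu, Yuan and Tang [6] proposed a stochastic three-term method, TSTCG, which is recalled in Section 2. Write $\Delta_k=\mathbb E[f(x_k)-f(x^*)]$ and $C_1=1+2/\gamma_1$, where $\gamma_1$ is a constant of the algorithm. Their main result [6, Theorem 1] asserts that, under Assumptions 1–3 below,

$$\Delta_K\le\Big(1-\frac{\alpha\eta}{2}\Big)^K\Delta_0+\frac{4L\sigma^2C_1^4}{\eta}\,\alpha\qquad\text{for }0<\alpha\le\bar\alpha:=\frac1{2LC_1^2}. \tag{1.2}$$

Their argument reaches the recursion $\Delta_{k+1}\le(1-\alpha\eta/2)\Delta_k+\alpha C_1^2\sigma^2$. Iterating it gives

$$\Delta_K\le\Big(1-\frac{\alpha\eta}{2}\Big)^K\Delta_0+\frac{2C_1^2\sigma^2}{\eta}. \tag{1.3}$$

The last term of (1.2) is $\alpha/\bar\alpha$ times the last term of (1.3). When $\sigma>0$, the final step of the proof in [6] is therefore justified only for $\alpha=\bar\alpha$. We know of no other proof of the theorem and of no earlier correction.

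This note contributes the following.

- We prove $\Delta_K\le(1-\alpha\eta)^K\Delta_0+C_1^2\sigma^2/\eta$ for all $\alpha\le\bar\alpha$. This improves both terms of (1.3) and implies (1.2) for $\bar\alpha/2\le\alpha\le\bar\alpha$. The proof extends the pathwise estimate of Friedlander and Schmidt [7, Lemma 2.1] for gradient descent with errors.
- The same estimate proves the nonconvex result [6, Theorem 2] at full strength, with smaller constants.
- We disprove (1.2) for small $\alpha$, with the mini-batch size $\sqrt n$ prescribed in [6]. The example uses a rare large gradient, a device used for Adam by Reddi, Kale and Kumar [8] and for clipped SGD by Koloskova, Hendrikx and Stich [9].

Section 2 describes the algorithm, Section 3 proves the upper bounds, Section 4 gives the counterexample, and Section 5 concludes.

## 2. The algorithmic framework

Let $g_k$ be the gradient estimate at $x_k$, and let $s_k=x_k-x_{k-1}$. The method of [6] modifies the gradient difference as follows:

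$$H_k=f(x_{k-1})-f(x_k)+(g_{k-1}+g_k)^\top s_k,\qquad Y_k=g_k-g_{k-1}+\frac{H_k}{\|s_k\|^2}s_k. \tag{2.1}$$

We collect its two conjugate terms in a single vector $r_k$. The search direction is then

$$d_k=-g_k+r_k,\qquad r_k=\frac{(Y_k^\top g_k)\,d_{k-1}-(d_{k-1}^\top g_k)\,Y_k}{D_k}, \tag{2.2}$$

where

$$D_k=\gamma_1\|Y_k\|\|d_{k-1}\|+\gamma_2\|Y_k\|\|g_k\|+\gamma_3\|g_{k-1}\|^2. \tag{2.3}$$

Set $r_0=0$. Since $r_k\perp g_k$, we have $\|d_k\|\ge\|g_k\|$, so these formulas are defined whenever $g_{k-1}\ne0$. If $g_{k-1}=0$, then $d_{k-1}=0$, and we set $r_k=0$.

**Algorithm 1** (TSTCG [6])

**Input:** $x_0\in\mathbb R^p$, a step size $\alpha>0$, and $(\gamma_1,\gamma_2,\gamma_3)\in(0,1)^3$.

1. Put $g_0=\nabla f(x_0)$, $d_0=-g_0$ and $x_1=x_0+\alpha d_0$.
2. For $k=1,2,\dots$, draw a mini-batch $\Omega_k$ of size $\sqrt n$ and let $g_k$ be its average gradient at $x_k$. Form $d_k$ by (2.2) and put $x_{k+1}=x_k+\alpha d_k$.

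The results of Section 3 hold for any batch size.

## 3. Convergence

We use the hypotheses of [6]. Throughout, $x^*$ is a minimizer of $f$, and we exclude the trivial case of constant $f$.

**Assumption 1.** *Every sample gradient $\nabla f(\cdot,\xi)$ is $L$-Lipschitz.*

**Remark 1.** By averaging, $\nabla f$ is also $L$-Lipschitz. Integration along a segment gives the usual inequality

$$f(x+s)\le f(x)+\nabla f(x)^\top s+\frac L2\|s\|^2. \tag{3.1}$$

**Assumption 2.** *For some $\eta>0$ and all $x$, $\ \|\nabla f(x)\|^2\ge2\eta\,(f(x)-f(x^*))$.*

**Remark 2.** Taking $s=-\nabla f(x)/L$ in (3.1) gives $\|\nabla f(x)\|^2\le2L(f(x)-f(x^*))$. Hence $\eta\le L$, and $0<1-\alpha\eta<1$ for $0<\alpha\le\bar\alpha$.

**Assumption 3.** *The estimate $g_k$ is unbiased, and the error $e_k=g_k-\nabla f(x_k)$ satisfies $\mathbb E\|e_k\|^2\le\sigma^2$.*

Only the second half of Assumption 3 is needed for Theorems 1 and 2. Put

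$$c=2/\gamma_1,\qquad B=1+2c^2,\qquad\text{so that}\qquad C_1=1+c,\qquad B\le2C_1^2.$$

**Lemma 1.** *Under Assumption 1, if $0<\alpha\le\bar\alpha$, then every realization of Algorithm 1 satisfies*

$$f(x_{k+1})\le f(x_k)-\frac\alpha2\|\nabla f(x_k)\|^2+\frac{\alpha B}{2}\|e_k\|^2. \tag{3.2}$$

*Proof.* Drop the index $k$ from $g,r,e$. The numerator in (2.2) is orthogonal to $g$ and has norm at most $2\|Y_k\|\|d_{k-1}\|\|g\|\le cD_k\|g\|$. Thus $r\perp g$ and $\|r\|\le c\|g\|$. Apply (3.1) with $s=\alpha(r-g)$ and $\nabla f(x_k)=g-e$, and use $L\alpha(1+c)^2\le\frac12$:

$$
\begin{aligned}
\frac2\alpha\big(f(x_{k+1})-f(x_k)\big)+\|\nabla f(x_k)\|^2
&\le 2(g-e)^\top(r-g)+\tfrac12\|g\|^2+\|g-e\|^2\\
&=\|e\|^2-2e^\top r-\tfrac12\|g\|^2\\
&\le B\|e\|^2-\tfrac12\big(\|g\|-2c\|e\|\big)^2 .
\end{aligned}
$$

The last step is $-e^\top r\le c\|e\|\|g\|$. Discarding the square gives (3.2). □

**Theorem 1.** *(Corrected main theorem) Under Assumptions 1–3, if $0<\alpha\le\bar\alpha$, then for all $K\ge0$,*

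$$\Delta_K\le(1-\alpha\eta)^K\Delta_0+\frac{B\sigma^2}{2\eta}. \tag{3.3}$$

*In particular, (1.3) holds for all such $\alpha$, and (1.2) holds for $\bar\alpha/2\le\alpha\le\bar\alpha$.*

*Proof.* Insert Assumption 2 in (3.2) and take expectations:

$$\Delta_{k+1}\le(1-\alpha\eta)\Delta_k+\alpha\eta\cdot\frac{B\sigma^2}{2\eta}.$$

Induction gives (3.3). The remaining claims follow from $B/2\le C_1^2$ and from $C_1^2\le4L\alpha C_1^4$ for $\alpha\ge\bar\alpha/2$. □

**Remark 3.** The two properties of $r$ derived at the start of Lemma 1 also underlie [6, Lemma 1], and the cross term is handled in [6] by Young's inequality as well. The simplification is that (3.2) is deterministic. The proof in [6] conditions on the past, estimates the linear and quadratic terms separately, and uses unbiasedness twice, to compare $\mathbb E\|g_k\|^2$ with $\|\nabla f(x_k)\|^2$ from below and from above. Here, adding $\|g-e\|^2$ cancels the term $e^\top g$, as it does in [7] for $r=0$, and none of those steps is needed.

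The complexity estimate [6, Corollary 1] was deduced from (1.2) by taking $\alpha$ proportional to the target accuracy. The same order, counted in sampled gradients, can be obtained by enlarging the batch instead.

**Corollary 1.** *(Complexity) Let Assumptions 1 and 2 hold and let $\alpha=\bar\alpha$. Suppose that for $k\ge1$, $g_k$ averages $b$ independent unbiased sample gradients, each of variance at most $\sigma_1^2$. Then $\Delta_K\le\epsilon$ whenever*

$$b\ge\frac{B\sigma_1^2}{\eta\epsilon},\qquad K\ge\frac{2LC_1^2}{\eta}\log\frac{2\Delta_0}{\epsilon}.$$

*Thus $O(\epsilon^{-1}\log\epsilon^{-1})$ sampled gradients suffice after initialization.*

*Proof.* Assumption 3 holds with $\sigma^2=\sigma_1^2/b$, and each term on the right of (3.3) is at most $\epsilon/2$. □

**Theorem 2.** *(General nonconvex case) Under Assumptions 1 and 3, if $0<\alpha\le\bar\alpha$, then for all $K\ge1$,*

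$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\Delta_0}{\alpha K}+B\sigma^2. \tag{3.4}$$

*Proof.* Sum (3.2) over $0\le k<K$, use $f(x_K)\ge f(x^*)$, and take expectations. □

**Remark 4.** The bound in [6, Theorem 2] is $4\Delta_0/(\alpha K)+2C_1^2\sigma^2(1+L\alpha)$, so (3.4) implies it for every admissible step size.

## 4. A counterexample for small step sizes

The proofs above do not depend on this section. Its purpose is to show that their noise terms cannot be replaced by terms that vanish with $\alpha$.

**Theorem 3.** *Let $(\gamma_1,\gamma_2,\gamma_3)\in(0,1)^3$. Draw the mini-batches independently and uniformly, with size $\sqrt n$, either with or without replacement within a batch. There is a finite sum with $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$ that satisfies Assumptions 1–3 with $L=\eta=1$ and with $\sigma$ independent of $\alpha$, and there are constants $\theta,\alpha_0>0$, such that*

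$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Delta_k\ge\theta\qquad\text{for every }x_0\text{ and every }0<\alpha\le\alpha_0. \tag{4.1}$$

*Consequently, for every sufficiently small $\alpha$, inequality (1.2) fails for infinitely many $K$.*

### 4.1. The test problem

Put $A=2C_1/\gamma_2$, so that $A>6$ and $A>c$. Fix an integer $m\ge10^4A$, and let $n=m^2$. With $u,v$ an orthonormal basis of $\mathbb R^2$, define $f_i(x)=\frac12\|x\|^2+a_i^\top x$, where

$$a_1=(1-m^2)u,\qquad a_2=u+mv,\qquad a_3=u-mv,\qquad a_i=u\quad(4\le i\le n).$$

The $a_i$ sum to zero, so $f(x)=\frac12\|x\|^2$. Call the indices $1,2,3$ *special*. If they occur $I_k,J_k,J_k'$ times in $\Omega_k$, respectively, then

$$g_k=x_k+z_k,\qquad z_k=(1-mI_k)\,u+(J_k-J_k')\,v\qquad(k\ge1). \tag{4.2}$$

The $z_k$ are independent, have mean zero, and satisfy $1\le\|z_k\|\le Z:=\max_i\|a_i\|$. Assumptions 1–3 therefore hold with $L=\eta=1$ and $\sigma^2=\mathbb E\|z_1\|^2$.

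Since $\|d_k\|\le C_1\|g_k\|\le C_1(\|x_k\|+Z)$, we also have

$$\|x_{k+1}\|+Z\le(1+\alpha C_1)(\|x_k\|+Z). \tag{4.3}$$

**Lemma 2.** *Let $k\ge2$, $g_{k-1}\ne0$ and $w_k=z_k-z_{k-1}$. Then*

$$r_k=\frac{(w_k^\top g_k)\,d_{k-1}-(d_{k-1}^\top g_k)\,w_k}{D_k} \tag{4.4}$$

*and*

$$\|r_k\|\le A\min\{\|g_k\|,\|g_{k-1}\|\}. \tag{4.5}$$

*In particular, $r_k=0$ if $z_k=z_{k-1}$.*

*Proof.* By (2.1) and (4.2), $Y_k-w_k$ is a multiple of $s_k=\alpha d_{k-1}$. Adding a multiple of $d_{k-1}$ to $Y_k$ does not change the numerator in (2.2), which proves (4.4).

We already know that $\|r_k\|\le c\|g_k\|$. Keeping the second term of (2.3) instead of the first gives $\|r_k\|\le(2/\gamma_2)\|d_{k-1}\|\le A\|g_{k-1}\|$. □

### 4.2. Drift near the minimizer

Index 1 balances the mean of the gradients, but an isolated draw of it produces almost no correction. An isolated draw of index 2 or 3 produces a correction with a negative $u$-component. The next lemma shows that this effect dominates all others.

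**Lemma 3.** *There is $\delta\in(0,1]$, depending only on $m$ and the $\gamma_i$, such that for $k\ge4$ and $\alpha\le\delta$,*

$$\mathbb E\big[u^\top d_k\mid\Omega_1,\dots,\Omega_{k-4}\big]\le-\frac1{8m}\qquad\text{on the event }\|x_{k-3}\|\le\delta.$$

*Proof.* Condition on $\Omega_1,\dots,\Omega_{k-4}$, which determine $x_{k-3}$. Write $o(1)$ for a quantity that tends to zero as $\delta\to0$, with $m$ and the $\gamma_i$ fixed, uniformly in $k$, $x_0$ and all batches. We take $\delta$ small throughout.

By (4.3), $x_j=o(1)$ for $k-3\le j\le k$. For these $j$, it follows that $g_j=z_j+o(1)$, that $d_j$ is bounded, and that $\|g_j\|^2\ge\frac12$. Hence Lemma 2 applies at the times $k-2,k-1,k$, with denominators at least $\gamma_3/2$.

Let $N$ count the special draws in $\Omega_{k-3},\dots,\Omega_k$. Let $G$ be the event that $N=1$ and the special draw is a 2 or a 3 in $\Omega_k$. We claim that

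$$u^\top r_k\le-\frac17\mathbf 1_G+3A\binom N2+4Am\binom N3+o(1). \tag{4.6}$$

*Case $N\le1$.* If $\Omega_{k-1}$ and $\Omega_k$ contain no special index, then $z_k=z_{k-1}$ and $r_k=0$. Otherwise the only special draw lies in $\Omega_j$ for some $j\in\{k-1,k\}$. Then $z_{j-2}=z_{j-1}=u$, so $r_{j-1}=0$ and $d_{j-1}=-u+o(1)$. There are three possibilities.

(a) *The draw is a 1.* The numerator in (4.4) vanishes when $w_k$ and $d_{k-1}$ are both multiples of $u$. Here $w_j$ is a multiple of $u$ and $d_{j-1}=-u+o(1)$, so $r_j=o(1)$ and $d_j=(m-1)u+o(1)$. If $j=k-1$, the same reasoning applies once more. In either case $r_k=o(1)$.

(b) *The draw is a 2 or a 3, and $j=k-1$.* Then $w_k=\pm v$ and $g_k=u+o(1)$, so

$$u^\top r_k=\frac{(w_k^\top g_k)(u^\top d_{k-1})}{D_k}=o(1).$$

(c) *The draw is a 2 or a 3, and $j=k$.* This is the event $G$. Now $w_k=\pm v$ and $g_k=u\pm v+o(1)$ with the same sign, so $u^\top r_k=(-1+o(1))/D_k$. To evaluate $D_k$, note that

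$$H_k=\Big(g_{k-1}+g_k-\frac{x_{k-1}+x_k}{2}\Big)^{\!\top}s_k=(2u\pm v+o(1))^\top s_k,\qquad\frac{s_k}{\|s_k\|}=-u+o(1).$$

Thus $Y_k=2u\pm v+o(1)$ and $D_k=\sqrt5\,\gamma_1+\sqrt{10}\,\gamma_2+\gamma_3+o(1)\le6.5$. It follows that $u^\top r_k\le-\frac17$.

*Case $N=2$.* If both $\Omega_{k-1}$ and $\Omega_k$ contain index 1, then $z_k=z_{k-1}$ and $r_k=0$. Otherwise one of $z_{k-1},z_k$ has norm at most $\sqrt5$, and (4.5) gives $\|r_k\|\le3A$.

*Case $N\ge3$.* Here $\|z_k\|\le1+mN\le4m\binom N3$, so (4.5) gives $\|r_k\|\le4Am\binom N3+o(1)$. This completes the proof of (4.6).

It remains to take expectations. Under either sampling rule, any $\ell$ prescribed draws among the $4m$ are all special with probability at most $(3/m^2)^\ell$. Therefore

$$\mathbb E\binom N2\le\binom{4m}{2}\frac{9}{m^4}\le\frac{72}{m^2},\qquad\mathbb E\binom N3\le\binom{4m}{3}\frac{27}{m^6}\le\frac{288}{m^3}.$$

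Moreover, $\mathbf 1_G\ge J_k+J_k'-2\binom N2$: equality holds for $N\le1$, and the right side is nonpositive for $N\ge2$. Hence $\mathbb P(G)\ge2/m-144/m^2$.

Finally, $d_k=-x_k-z_k+r_k$, where $x_k=o(1)$ and $\mathbb Ez_k=0$. By (4.6), with expectations still conditional,

$$\mathbb E[u^\top d_k]\le-\frac2{7m}+\frac{21+1368A}{m^2}+o(1)\le-\frac1{7m}+o(1),$$

because $21+1368A\le1400A\le m/7$. A sufficiently small $\delta$ gives the result. □

### 4.3. Proof of Theorem 3

Take $\delta$ from Lemma 3, put $\alpha_0=\min\{\delta,\bar\alpha\}$, and let $\alpha\le\alpha_0$. By (4.3),

$$\|d_k\|\le C_1(1+C_1)^3(\|x_{k-3}\|+Z).$$

So there is $M>0$, independent of $\alpha$, $k$ and $x_0$, such that $\frac1{8m}+\|d_k\|\le Mf(x_{k-3})$ whenever $\|x_{k-3}\|>\delta$. Using this bound on that event and Lemma 3 on its complement gives

$$\mathbb E[u^\top d_k]\le-\frac1{8m}+M\Delta_{k-3}\qquad(k\ge4).$$

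Average over $k=4,\dots,K+3$ and use $\alpha d_k=x_{k+1}-x_k$:

$$\frac{\mathbb E[u^\top(x_{K+4}-x_4)]}{\alpha K}\le-\frac1{8m}+\frac MK\sum_{k=1}^K\Delta_k.$$

By Theorem 1, $\mathbb E\|x_k\|^2=2\Delta_k$ is bounded in $k$, so the left side tends to zero as $K\to\infty$. This proves (4.1) with $\theta=1/(8mM)$.

If (1.2) held for all large $K$, it would give $\limsup_K\Delta_K\le4\sigma^2C_1^4\alpha$. This contradicts (4.1) as soon as $\alpha<\theta/(4\sigma^2C_1^4)$. □

## 5. Conclusions

One deterministic inequality, (3.2), gives linear convergence of TSTCG to a noise neighborhood under the PL condition, as well as the general nonconvex bound. The printed estimate (1.2) holds for $\bar\alpha/2\le\alpha\le\bar\alpha$ and fails in general for small $\alpha$. We have not determined the exact threshold.

The cause of the failure is that the three-term correction, although orthogonal to the sampled gradient, can have nonzero mean at the minimizer. Under Assumptions 1–3, arbitrary accuracy can be guaranteed by reducing the gradient variance, but not by reducing the fixed step size alone.

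## Use of AI tools declaration

This article was written by an AI system.
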